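# Strongly Log-Concave Measures Are Not Computationally Concentrated

Claude

*Autonomous unpublished manuscript*

## Abstract

On strongly log-concave data in $\mathbb R^n$, a classifier with constant error rate has adversarial examples within distance $O(1)$ of most inputs. When the data are Gaussian, polynomially many label queries find them. We show that this algorithmic guarantee does not extend to strongly log-concave distributions accessed through samples. We construct a Gaussian conditioned on a convex body, and a classifier with any prescribed constant error rate, with the following property: an attacker with $\exp(n^{1/7})$ samples and label queries gains only $o(1)$ over leaving its input unchanged, even with a perturbation budget of $(1-o(1))\sqrt{2n}$. This radius is optimal, constant included, because slightly above it the attacker can replace the input by an unrelated misclassified sample. The result is unconditional. It answers a question of Mahloujifar and Mahmoody negatively for this class of measures, and it rules out an algorithmic Talagrand inequality for the class in the same oracle model.

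## 1. Introduction

We study black-box attacks of the following form.

- A classifier is deployed. The inputs of one class follow a distribution $\mu$ on $\mathbb R^n$, and $B$ is the set of points that the classifier assigns to another class.
- The attacker receives an input $x\sim\mu$. It may draw more samples from $\mu$, and it may ask whether points of its choice belong to $B$.
- The attacker wins if it outputs a point of $B$ close to $x$.

Concentration of measure says that such a point exists. Mahloujifar and Mahmoody (2019) call a space *computationally concentrated* if the point can also be found efficiently. They proved this for product measures in Hamming distance and asked which other concentrated spaces have the property.

### 1.1 Two examples illustrating the issue

In Euclidean space, the basic case was settled recently.

**Theorem 1** (Beigi et al., 2025). *Let $B\subseteq\mathbb R^n$ have standard Gaussian measure $\varepsilon$. Given a membership oracle for $B$, an algorithm running in time $\mathrm{poly}(n/\varepsilon)$ maps most Gaussian samples into $B$, moving them by $O(\sqrt{\log(1/\varepsilon)})$.*

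The natural next case is that of strongly log-concave measures. They are contractions of the Gaussian and satisfy its concentration and transportation inequalities with the same constants.

To try to defeat an attacker, let $\mu$ be the Gaussian conditioned on a secret convex body $K$ with many facets, and let $B=K\cap\{z_1>0\}$. Typical points lie very near the boundary of $K$, so pushing $x$ along the first axis leaves $K$ and misses $B$. But this defence fails. The set $B$ is convex, and a membership oracle together with a well-centred point suffices to minimize distance over a convex body (Grötschel et al., 1988).

**What a counterexample has to do.** The classifier must recognize typical points of $K$ without serving as a membership oracle for $K$. We divide the work among many local *verifiers*. Each is responsible for a small random cap of directions and checks a small random fraction of the facets. An attacker may learn everything about the few verifiers responsible for its samples. To discover further ones, it must satisfy facets it has never seen, at a point where its samples no longer vouch for them.

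### 1.2 Highlight of the contributions

- **A gap of the largest possible size.** We give strongly log-concave data on which adversarial examples exist at distance $O(1)$, while $\exp(n^{1/7})$ oracle calls do not help to find them at distance $(1-o(1))\sqrt{2n}$ (Theorem 3). A trivial attack works at distance $\sqrt{2n}+O(1)$ on all strongly log-concave data (Proposition 1).
- **Only replays are possible.** Every misclassified point that the attacker finds has nearly the direction of one of its samples (Theorem 2).
- **Consequences.** Talagrand's inequality has no algorithmic version for this class in this model. There is a task with two strongly log-concave classes on which no accurate classifier is robust, yet a classifier that may abstain resists all efficient black-box attackers. The lower bound persists for smooth densities with polynomial condition number.

### 1.3 Notation and terminology

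We write $\gamma$ for the standard Gaussian measure on $\mathbb R^n$, and $\varphi$ and $\Psi$ for the standard normal density and upper tail. The Euclidean norm is $|z|$, the *direction* of $z\ne0$ is $\hat z=z/|z|$, and $\angle(\cdot,\cdot)$ denotes the angle. The measure $\mu$ conditioned on $S$ is $\mu|_S$. Asymptotics are as $n\to\infty$.

**Threat model.** An *attacker* is a measurable randomized strategy, one for each $n$, with a sampling oracle for $\mu$ and a label oracle. Its queries are adaptive and have infinite precision, and its computation is unlimited. It knows how the instance was generated, but it sees the instance only through $x$ and the oracles. We call it *efficient* if it makes at most $\exp(n^{1/7})$ oracle calls for all large $n$. This includes the polynomial-time oracle algorithms of Mahloujifar and Mahmoody (2019) and Etesami et al. (2020).

### 1.4 Organization

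Section 2 states the theorems and their consequences. Section 3 discusses related work, and Section 4 gives limitations and open questions. The proofs are in Appendix A.

## 2. The theorems

### 2.1 Background

**Definition 1.** A probability measure on $\mathbb R^n$ is *strongly log-concave* if it has a log-concave density with respect to $\gamma$.

An example is $\gamma|_K$ for a convex body $K$. Every strongly log-concave $\mu$ is the image of $\gamma$ under a 1-Lipschitz map (Caffarelli, 2000). It therefore has covariance at most $I$ and Gaussian concentration for Lipschitz functions. It also satisfies Talagrand's inequality $W_2(\nu,\mu)^2\le2\,\mathrm{KL}(\nu\|\mu)$ (Talagrand, 1996; Otto and Villani, 2000), which has the following known consequence.

**Lemma 1** (Marton, 1996; Dohmatob, 2019). *Let $\mu$ be strongly log-concave, let $\mu(B)>0$, and put $r_0=\sqrt{2\log(1/\mu(B))}$. For $r\ge r_0$,*
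$$\mu\{x:\operatorname{dist}(x,B)>r\}\le e^{-(r-r_0)^2/2}.$$

The baseline for algorithms is an attack that ignores its input.

**Proposition 1** (Replay attack). *Let $\mu$ be strongly log-concave and $\mu(B)=\varepsilon$. Draw $k$ samples and output the first one that lies in $B$. For $s\ge0$, this gives a point of $B$ within $\sqrt{2n}+s$ of $x$, except with probability at most $(1-\varepsilon)^k+e^{-s^2/4}/\varepsilon$.*

### 2.2 The lower bounds

Fix $\tau\in[-1,1]$. The *side* of a unit vector $u$ is $s(u)=+$ if $u_1>\tau$, and $s(u)=-$ otherwise.

**Definition 2.** A point $z$ is an *$(\alpha,t)$-replay* of $y$ if $\angle(z,y)\le\alpha$ and $s(\hat z)=s(u)$ for some unit vector $u$ with $\angle(u,y)\le t$.

**Theorem 2** (Only replays are accepted). *Let $n$ be large and $\log^2n\le\lambda\le2n^{1/7}$. There are numbers*
$$t=O\Big(\frac{\lambda^{5/2}\log n}{n}\Big),\qquad \alpha=O\Big(\frac{\lambda^3\log n}{\sqrt n}\Big),$$
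*a random convex body $K$, and a random Borel set $A\subseteq\{z:|z|\ge(1-o(1))\sqrt n\}$, such that $\mu=\gamma|_K$ has the following properties. Probabilities include the choice of $(K,A)$.*

***(A)*** *$\mathbb E\,\mu(A^c)\le e^{-\lambda}$.*

***(B)*** *For $q\le e^\lambda$, the joint law of the directions of $q$ samples from $\mu$ is within total variation $e^{-2\lambda}$ of that of $q$ independent uniform directions.*

***(C)*** *Suppose an attacker receives at most $e^\lambda$ samples and makes at most $e^\lambda$ membership queries to $A$. With probability at least $1-e^{-\lambda}$, every queried point that lies in $A$ is an $(\alpha,t)$-replay of one of the samples.*

*Proof.* We first identify what the samples reveal about $K$. We then compare the true oracle with one that consults only verifiers found very near the samples. See Appendices A.1–A.4. ∎

Restricting $A$ to one side gives the main result.

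**Theorem 3** (No computational concentration). *Fix $\varepsilon\in(0,1)$. There are radii $r_n=(1-o(1))\sqrt{2n}$ and a random sequence $(\mu_n,B_n)$, with each $\mu_n$ a Gaussian conditioned on a convex body, such that:*

***(A) Adversarial examples exist.*** *Almost surely $\mu_n(B_n)\to\varepsilon$, so Lemma 1 applies with $r_0\to\sqrt{2\log(1/\varepsilon)}$.*

***(B) They cannot be found.*** *For each efficient attacker, almost surely over the sequence, its output $z$ on input $x\sim\mu_n$ satisfies*
$$\Pr\big[z\in B_n,\ |z-x|\le r_n\big]\le\varepsilon+o(1).$$

*In particular, one fixed sequence defeats all of the countably many polynomial-time oracle algorithms.*

*Proof.* See Appendix A.5. ∎

### 2.3 Making sense of the theorems

Returning $x$ unchanged succeeds with probability $\mu_n(B_n)=\varepsilon+o(1)$. So up to radius $r_n$, the oracles give no asymptotic advantage. At radius $\sqrt{2n}+O(1)$, a constant number of oracle calls achieves success probability $0.99$, by Proposition 1. The worst-case radius of efficient attacks on strongly log-concave data is therefore
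$$(1+o(1))\sqrt{2n},$$
while the radius at which adversarial examples exist stays bounded.

The error set is simple on the data. Up to a set of negligible measure, it is the cone $\{\hat z_1>\tau\}$, and the attacker is told this. The difficulty is to enter the cone at a point that the classifier still treats as typical.

### 2.4 Some consequences of the theorems

As in Theorem 3, the following statements hold almost surely for each efficient attacker.

#### 2.4.1 Algorithmic transport

Beigi et al. (2025) transport $\gamma$ to $\gamma|_B$ in expected time $\mathrm{poly}(n/\varepsilon)$, at expected squared cost $O(\log(1/\varepsilon))$. This matches Talagrand's inequality.

**Corollary 1.** *For the instances of Theorem 3, $W_2(\mu_n,\mu_n|_{B_n})^2\le2\log(1/\varepsilon)+o(1)$. However, an efficient attacker whose output lies in $B_n$ with probability $1-o(1)$ has $\mathbb E|z-x|^2\ge(1-\varepsilon-o(1))\,2n$.*

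#### 2.4.2 A task on which robustness can only be computational

Let $\ell(x)=+$ if $x_1>0$, and $\ell(x)=-$ otherwise. Classifiers may abstain by outputting $\perp$, and an attack must produce the wrong label $-\ell(x)$.

**Corollary 2.** *There are measures $\mu_n$ whose two classes under $\ell$ are strongly log-concave and have mass $\frac12+o(1)$, such that:*

*(i) For large $n$ and every classifier with accuracy at least $\frac12$ on each class, a point labelled $-\ell(x)$ exists within distance $r\ge2$ of $x$ with probability at least $1-2e^{-(r-2)^2/2}$.*

*(ii) Some classifier $h_n$ has accuracy $1-o(1)$, and an efficient attacker finds $z$ with $h_n(z)=-\ell(x)$ and $|z-x|\le r_n$ with probability $o(1)$.*

#### 2.4.3 Smooth densities

**Corollary 3.** *The limit $\mu_n(B_n)\to\varepsilon$ and Theorem 3(B) also hold for measures with smooth densities $e^{-V}$ on all of $\mathbb R^n$, where $(1+n^{-4})^{-1}I\preceq\nabla^2V\preceq n^4I$.*

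## 3. Related works

**Existence of adversarial examples.** Gilmer et al. (2018), Fawzi et al. (2018) and Mahloujifar et al. (2019) derived adversarial vulnerability from isoperimetry. Dohmatob (2019) derived it from Talagrand's inequality through Marton's argument. We use that bound as Lemma 1.

**Computational concentration.** Mahloujifar and Mahmoody (2019) introduced the notion. Etesami et al. (2020) obtained optimal bounds for product measures in Hamming distance. The closest work to ours is that of Beigi et al. (2025), who treat the Gaussian, the cube and the sphere in Euclidean distance. We use the same two oracles as these papers.

**Lower bounds for attackers.** Garg et al. (2020) separate bounded from unbounded attackers by attaching digital signatures to the inputs and allowing the classifier to reject. Their classifier is efficient, but their data are discrete signed messages. Corollary 2 gives an unconditional black-box separation for data with strongly log-concave classes. Głuch and Urbanke (2021) bound the query complexity of attacks below by the entropy of the decision boundary.

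**Techniques.** Intersections of random half-spaces go back to Nazarov (2003). Random convex bodies underlie lower bounds for learning convex sets (Klivans et al., 2008; Goyal and Rademacher, 2009) and for testing convexity (Chen et al., 2025). Hardness of learning is not sufficient here, as the second example of Section 1.1 shows. Giving each verifier a random subset of the secrets is an idea from multicast authentication (Canetti et al., 1999). We also use the planting method (Achlioptas and Coja-Oghlan, 2008) and an identical-until-bad comparison of oracles (Bellare and Rogaway, 2006).

## 4. Concluding remarks

Strong log-concavity forces adversarial examples to exist at constant distance. In the worst case, it does not let a black-box attacker improve, to first order, on discarding the input.

**Limitations.** Our classifier has an exponentially long description. The attacker gets neither the density nor any advice about the instance. We have not optimized the exponent $1/7$.

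**Future directions.**

- Does the separation hold when $I\preceq\nabla^2V\preceq\kappa I$ for a constant $\kappa$?
- Can the sampler and the classifier run in polynomial time, under a cryptographic assumption?
- Does it hold against attackers with polynomial advice about $\mu$?

## References

- Achlioptas, D. and Coja-Oghlan, A. Algorithmic barriers from phase transitions. FOCS, 2008.
- Beigi, S., Etesami, O., Mahmoody, M. and Najafi, A. New algorithmic directions in optimal transport and applications for product spaces. ISAAC, 2025. arXiv:2509.21502.
- Bellare, M. and Rogaway, P. The security of triple encryption and a framework for code-based game-playing proofs. EUROCRYPT, 2006.
- Caffarelli, L. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- Canetti, R., Garay, J., Itkis, G., Micciancio, D., Naor, M. and Pinkas, B. Multicast security: a taxonomy and some efficient constructions. INFOCOM, 1999.
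- Chen, X., De, A., Nadimpalli, S., Servedio, R. and Waingarten, E. Lower bounds for convexity testing. SODA, 2025.
- Dohmatob, E. Limitations of adversarial robustness: strong no free lunch theorem. arXiv:1810.04065; ICML, 2019.
- Etesami, O., Mahloujifar, S. and Mahmoody, M. Computational concentration of measure: optimal bounds, reductions, and more. SODA, 2020. arXiv:1907.05401.
- Fawzi, A., Fawzi, H. and Fawzi, O. Adversarial vulnerability for any classifier. NeurIPS, 2018.
- Garg, S., Jha, S., Mahloujifar, S. and Mahmoody, M. Adversarially robust learning could leverage computational hardness. ALT, 2020.
- Gilmer, J. et al. Adversarial spheres. arXiv:1801.02774, 2018.
- Głuch, G. and Urbanke, R. Query complexity of adversarial attacks. ICML, 2021. arXiv:2010.01039.
- Goyal, N. and Rademacher, L. Learning convex bodies is hard. COLT, 2009.
- Grötschel, M., Lovász, L. and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
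- Klivans, A., O'Donnell, R. and Servedio, R. Learning geometric concepts via Gaussian surface area. FOCS, 2008.
- Mahloujifar, S., Diochnos, D. and Mahmoody, M. The curse of concentration in robust learning. AAAI, 2019.
- Mahloujifar, S. and Mahmoody, M. Can adversarially robust learning leverage computational hardness? ALT, 2019. arXiv:1810.01407.
- Marton, K. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.*, 1996.
- Nazarov, F. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
- Otto, F. and Villani, C. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- Talagrand, M. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

## Appendix A. Proofs

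Throughout, $n$ is sufficiently large. We use three standard facts.

- **Gaussian tails.** For $s\ge1$, $\varphi(s)/(2s)\le\Psi(s)\le\varphi(s)/s$. For $b\ge a\ge0$, $\Psi(b)\le\Psi(a)e^{-(b^2-a^2)/2}$. A standard Gaussian vector of dimension at most $n$ has norm above $2\sqrt n$ with probability at most $e^{-n/2}$.
- **Spherical caps.** For a uniform unit vector $u$ and $s\ge0$, $\Pr[u_1\ge s]\le e^{-ns^2/2}$. The density of $u_1$ is $O(\sqrt n)$.
- **Adaptive exposure.** Suppose a Poisson process of finite intensity is inspected on finitely many regions, each chosen from the results of earlier inspections. Given these results, the process outside the inspected regions is Poisson with the restricted intensity. This follows by induction from independence on disjoint sets.

### A.1 The construction

Set
$$Q=e^\lambda,\quad \delta=\frac1{\log n},\quad R=\sqrt{(1-\delta)n},\quad \theta=\sqrt{200\lambda},\quad N=\frac{\delta n}{4\theta^2},\quad M=\frac N{\Psi(\theta)},$$
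$$\eta=\frac{9\lambda}{\delta n},\quad \theta'=(1+3\eta)\theta,\quad m=\lceil40\lambda\rceil,\quad t=\frac{1600\,m\lambda}{N\theta},\quad w=\frac1{4t\sqrt\lambda},\quad \alpha=t+\frac{2\sqrt{5n}}w.$$
Then $t$ and $\alpha$ have the orders stated in Theorem 2, and
$$\frac1n\le\theta t\le1,\qquad \theta'-\theta\le\frac t4,\qquad N\le\frac n{16},\qquad w\to\infty,\qquad \eta,\ \alpha,\ t\sqrt n\to0.\tag{1}$$
For a unit vector $u$, let $H_s(u)=\{g:\langle g,u\rangle>s\}$.

**The body.** Let $\mathcal G$ be a Poisson process on $\mathbb R^n$ with intensity $M\gamma$. Its points are the *constraints*. Define
$$K=\{y:|y|\le R,\ \langle g,y\rangle\le\theta R\text{ for all }g\in\mathcal G\},\qquad \mu=\gamma|_K.$$

**The verifiers.** Let $\mathcal C$ be an independent Poisson process on $\mathbb R^n\times\{+,-\}$, with intensity $3\lambda\gamma/\Psi(w)$ on each of the two copies of $\mathbb R^n$. Its points $c=(a,s)$ are the *verifiers*. Each verifier has a checklist $\mathcal G_c\subseteq\mathcal G$. Each constraint is put on each checklist independently with probability $1/m$.

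- The verifier $c=(a,s)$ *covers* the unit vector $u$ if $a\in H_w(u)$ and $s=s(u)$.
- It *accepts* $u$ if it covers $u$ and $\mathcal G_c\cap H_{\theta'}(u)=\emptyset$.

The number of verifiers covering a fixed $u$ is Poisson with mean $3\lambda$. Finally, let
$$A=\{z:|z|\ge(1-2\eta)R\text{ and some verifier accepts }\hat z\}.$$

### A.2 Three Gaussian estimates

**Lemma 2.** *Let $u,v,u_1,\dots,u_k$ be unit vectors, with $k\le Q$.*

*(a) If $\angle(u,v)\ge\pi/6$, then $\gamma(H_\theta(u)\cap H_\theta(v))\le e^{-7\lambda}\Psi(\theta)$.*

*(b) If $\angle(u,v)\ge t$, then $\gamma(H_{\theta'}(u)\setminus H_\theta(v))\ge\theta t\,\Psi(\theta)/70$.*

*(c) If $\angle(u_j,v)\le t$ for all $j$, then $\gamma(\bigcup_jH_w(u_j))\le4\Psi(w)$.*

*Proof.* (a) On the intersection, $\langle g,u+v\rangle>2\theta$, and $|u+v|\le2\cos(\pi/12)$. Its measure is thus at most
$$\Psi\big(\theta/\cos(\pi/12)\big)\le\Psi(\theta)\,e^{-\theta^2\tan^2(\pi/12)/2}\le\Psi(\theta)\,e^{-\theta^2/28}.$$

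(b) Let $\omega=\angle(u,v)$ and $g\sim\gamma$. Write
$$\langle g,v\rangle=S\cos\omega+\xi\sin\omega,$$
where $S=\langle g,u\rangle$ and $\xi$ are independent standard normals. Suppose $\theta'<S<\theta'+t/4$ and $\xi\le-1$. By (1), $S\le\theta+t/2$. If $\omega\le\pi/2$, then $\langle g,v\rangle\le\theta+t/2-\sin t\le\theta$. If $\omega>\pi/2$, then $\langle g,v\rangle\le0$. So the measure in question is at least
$$\Psi(1)\,\frac t4\,\varphi(\theta+t/2)\ge\frac{\Psi(1)}{4e}\,t\,\varphi(\theta)\ge\frac{\theta t\,\Psi(\theta)}{70}.$$

(c) Use the same decomposition with $u=u_j$. Suppose $S>w$ and $\langle g,v\rangle\le w-1/w$. Since $wt\le1$,
$$\xi\sin\omega\le-\frac1w+\frac{wt^2}2\le-\frac1{2w}.$$
Hence $\xi\le-1/(2wt)=-2\sqrt\lambda$, which has probability at most $e^{-2\lambda}$. The union therefore has measure at most $\Psi(w-1/w)+Qe^{-2\lambda}\Psi(w)$. The claim follows because $\Psi(w-1/w)/\Psi(w)\to e$. ∎

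### A.3 What the samples reveal

Let $\rho$ be $\gamma$ conditioned on the ball of radius $R$. For $y\neq0$ in this ball, put
$$H(y)=\{g:\langle g,y\rangle>\theta R\}\subseteq H_\theta(\hat y),\qquad f(y)=M\gamma(H(y))\le N.$$
Then $y\in K$ exactly when $\mathcal G$ misses $H(y)$. Define the rotation-invariant probability measure $\bar\rho=e^{-f}\rho/Z$, where $Z=\int e^{-f}d\rho$.

We compare two laws of $(\mathcal G,y_1,\dots,y_q)$.

- **True model.** Draw $\mathcal G$, then draw the $y_i$ independently from $\mu=\rho|_K$.
- **Planted model.** Draw the $y_i$ independently from $\bar\rho$. Then draw $\mathcal G$ as a Poisson process of intensity $M\gamma$ on the complement of $U=\bigcup_iH(y_i)$.

**Lemma 3.** *For $q\le Q$, the two models are within total variation $e^{-2\lambda}$. Moreover, $\bar\rho\{|y|<(1-\eta)R\}\le e^{-3\lambda}$.*

*Proof.* Take as reference measure the law of the unconditioned process $\mathcal G$ times $\rho^{\otimes q}$. The true and planted densities are, respectively,
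$$\frac{\mathbf 1\{\mathcal G\cap U=\emptyset\}}{\rho(K)^q}\qquad\text{and}\qquad\frac{\mathbf 1\{\mathcal G\cap U=\emptyset\}}{Z^q}\,e^{M\gamma(U)-\sum_if(y_i)}.$$
The exponent is nonpositive. By Jensen's inequality,
$$\mathrm{KL}(\text{planted}\,\|\,\text{true})\le q\log\mathbb E_{\rm pl}\frac{\rho(K)}Z.$$
In the planted model, given the samples, a fixed $y$ in the ball lies in $K$ with probability $e^{-M\gamma(H(y)\setminus U)}$. Therefore
$$\mathbb E_{\rm pl}\frac{\rho(K)}Z=\mathbb E\,e^{M\gamma(H(y)\cap U)},$$
where $y,y_1,\dots,y_q$ are independent with law $\bar\rho$.

Except with probability $qe^{-n/8}$, all the angles $\angle(y,y_i)$ are at least $\pi/3$. In that case Lemma 2(a) bounds the exponent by $qNe^{-7\lambda}\le1$. The exponent is always at most $N\le n/16$. Thus
$$\mathrm{KL}\le2Q^2Ne^{-7\lambda}+Q^2e^{-n/16}\le e^{-4\lambda},$$
and Pinsker's inequality gives the first claim.

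Under $\bar\rho$, the variable $r=|y|/R$ has density $p(r)\propto r^{n-1}\exp(-R^2r^2/2-M\Psi(\theta/r))$ on $(0,1]$. Put $s=\theta/r\ge\theta$. Since $s^2\varphi(s)$ decreases for $s\ge\sqrt2$,
$$\frac d{dr}M\Psi(\theta/r)=\frac{Ms^2\varphi(s)}\theta\le M\theta\varphi(\theta)\le2\theta^2N=\frac{\delta n}2.$$
Hence $(\log p)'\ge n-1-R^2-\delta n/2\ge\delta n/3$. It follows that $p(r)\le e^{-3\lambda}p(r+\eta)$ for $r\le1-\eta$. Integrating proves the second claim. ∎

### A.4 Proof of Theorem 2

**Part (B)** follows from Lemma 3 and the rotation invariance of $\bar\rho$.

**Part (A).** Let $y\sim\mu$. By Lemma 3, $|y|\ge(1-\eta)R$ except with probability $e^{-2\lambda}+e^{-3\lambda}$. In that case every constraint satisfies
$$\langle g,\hat y\rangle\le\frac\theta{1-\eta}\le(1+2\eta)\theta,\tag{2}$$
so every verifier that covers $\hat y$ accepts it. The process $\mathcal C$ is independent of $y$, so such a verifier exists except with probability $e^{-3\lambda}$. These failure probabilities sum to less than $e^{-\lambda}$.

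**Part (C).** Draw all samples in advance and pass to the planted model, at a cost of $e^{-2\lambda}$. Write $v_i=\hat y_i$. Except with probability $Q^2e^{-\sqrt n/2}$,
$$|\langle v_i,v_{i'}\rangle|\le n^{-1/4}\quad\text{for all }i\ne i'.\tag{3}$$
Fix samples satisfying (3), and fix the attacker's coins. The norm condition in $A$ is public. We may therefore assume that the attacker submits unit vectors $u_1,u_2,\dots$ and learns whether some verifier accepts them.

Call a query *near* if it is within angle $t$ of some $v_i$, and *far* otherwise. By (3), this $i$ is unique.

*The restricted oracle.* Initially every verifier is *hidden*. On a query $u_j$, the restricted oracle does two things.

1. If $u_j$ is near $v_i$, every hidden verifier covering $u_j$ becomes *known* and is *assigned* to $i$.
2. For every known $c$ covering $u_j$, the oracle inspects $\mathcal G_c\cap H_{\theta'}(u_j)$. It answers yes if one of these sets is empty.

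The true and restricted executions agree until a hidden verifier accepts a far query. All probabilities below refer to the restricted execution.

Call a state *regular* if each sample has at most $m$ verifiers assigned to it, and every known verifier $(a,s)$ has $|a|^2\le w^2+5n$.

*Step 1: the state stays regular.* Condition on $\mathcal G$. The verifiers, marked with their checklists, form a Poisson process. The execution inspects it only on the regions $H_w(u_j)\times\{s(u_j)\}$ of near queries.

By Lemma 2(c), the regions inspected for sample $i$ have total intensity at most $2\cdot4\cdot3\lambda=24\lambda$, whatever the queries are. Let $X$ be the number of verifiers assigned to $i$ so far, and let $L$ be the total intensity newly inspected by queries near $v_i$. By adaptive exposure, $2^Xe^{-L}$ is a martingale of mean one. Hence, at the end,
$$\Pr[X>m]\le e^{24\lambda}2^{-m}\le e^{-3\lambda}.$$

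Next, let $a\sim\gamma$ be conditioned on $a\in H_w(u)$. Then $\langle a,u\rangle^2>w^2+n$ with probability at most $e^{-n/2}$. The component of $a$ orthogonal to $u$ has squared norm above $4n$ with probability at most $e^{-n/2}$. So the expected number of known verifiers with $|a|^2>w^2+5n$ is at most $6\lambda Qe^{-n/2}$. Altogether,
$$\Pr[\text{some state is irregular}]\le Qe^{-3\lambda}+6\lambda Qe^{-n/2}.\tag{4}$$
Adaptive exposure also gives, for each $j$,
$$\mathbb E\,\#\{\text{verifiers that cover }u_j\text{ and are hidden before query }j\}\le3\lambda.\tag{5}$$

*Step 2: known verifiers cover only replays.* In a regular state, let $c=(a,s)$ be assigned to $i$. Every direction that $c$ covers makes an angle at most $\arctan(\sqrt{5n}/w)\le\sqrt{5n}/w$ with $a$. One such direction is within angle $t$ of $v_i$, and all of them have side $s$. Therefore
$$\text{every direction covered by }c\text{ is an }(\alpha,t)\text{-replay of }y_i.\tag{6}$$

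*Step 3: hidden verifiers reject far queries.* Now condition instead on $\mathcal C$, without the checklists. Mark each constraint with the set of verifiers whose checklists contain it. The marked constraints form a Poisson process on $(\mathbb R^n\setminus U)\times2^{\mathcal C}$. Before query $j$, the execution has inspected it only on regions
$$H_{\theta'}(u_{j'})\times\{\text{marks containing }c\},\tag{7}$$
where $j'<j$ and $c$ is a known verifier covering $u_{j'}$.

Condition also on the results of these inspections. Suppose the state is regular, $u_j$ is far, and $c'$ is a hidden verifier covering $u_j$. Let $v_i$ be the sample direction closest to $u_j$. Let $D$ consist of the other sample directions, together with all earlier queries covered by a verifier assigned to a sample other than $i$. Then $|D|\le2Q$.

By (3), the other sample directions make an angle at least $\pi/4-o(1)$ with $u_j$. By (6) and $\alpha\to0$, every element of $D$ makes an angle at least $\pi/6$ with $u_j$. Put
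$$W=H_{\theta'}(u_j)\setminus\Big(H_\theta(v_i)\cup\bigcup_{u\in D}H_\theta(u)\Big).$$
Parts (a) and (b) of Lemma 2, together with (1), give
$$M\gamma(W)\ge N\Big(\frac{\theta t}{70}-2Qe^{-7\lambda}\Big)\ge\frac{N\theta t}{100}.$$

Consider the region
$$W\times\{\text{marks containing }c'\text{ and no verifier assigned to }i\}.$$
The set $W$ avoids $U$. If $c$ is assigned to $i$, the marks make this region disjoint from (7). If $c$ is assigned to another sample, then $u_{j'}\in D$, so $W$ avoids $H_{\theta'}(u_{j'})$. The region is therefore uninspected, and its intensity is at least
$$\frac{N\theta t}{100}\cdot\frac1m\Big(1-\frac1m\Big)^m\ge\frac{N\theta t}{400m}=4\lambda.$$
Any point in it makes $c'$ reject $u_j$. So $c'$ accepts with conditional probability at most $e^{-4\lambda}$.

Sum over $c'$, take expectations using (5), and sum over $j$. The probability that a hidden verifier ever accepts a far query from a regular state is at most $3\lambda Qe^{-4\lambda}$.

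*Conclusion.* Outside the events bounded above, the true and restricted executions coincide and stay regular. Every accepted query is then a replay, by (6). The total failure probability is at most
$$e^{-2\lambda}+Q^2e^{-\sqrt n/2}+Qe^{-3\lambda}+6\lambda Qe^{-n/2}+3\lambda Qe^{-4\lambda}\le e^{-\lambda}.\qquad∎$$

### A.5 Proofs of the remaining statements

**Proof of Theorem 3.** Take $\lambda=2n^{1/7}$. Let $\sigma$ be the uniform measure on the unit sphere, and choose $\tau$ with $\sigma\{u_1>\tau\}=\varepsilon$. For each large $n$, draw $(\mu_n,A_n)$ from Theorem 2 and set
$$B_n=A_n\cap\{z:\hat z_1>\tau\}.$$
We repeatedly use that nonnegative random variables with summable expectations tend to zero almost surely.

For a deterministic Borel subset $S$ of the sphere, Theorem 2(B) with $q=1$ and $q=2$ gives
$$\mathbb E\big(\mu_n\{\hat x\in S\}-\sigma(S)\big)^2\le3e^{-2\lambda}.$$
Also $\sigma\{|u_1-\tau|\le t\}=O(t\sqrt n)=o(1)$. Together with Theorem 2(A), this shows that almost surely
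$$\mu_n\{\hat x_1>\tau\}\to\varepsilon,\qquad\mu_n\{|\hat x_1-\tau|\le t\}\to0,\qquad\mu_n(A_n)\to1.\tag{8}$$
Part (A) follows.

For part (B), fix an efficient attacker. Count $x$ as an extra sample and the output $z$ as an extra query. A query to $B_n$ can be answered with one query to $A_n$, so Theorem 2(C) applies. Let $E_n$ be the event that $x\notin A_n$, or (3) fails, or some query in $A_n$ is not a replay. By Theorem 2, $\Pr[E_n]\le3e^{-\lambda}$. Hence its conditional probability given the instance tends to zero almost surely.

Outside $E_n$, suppose that
$$z\in A_n,\qquad s(\hat z)\ne s(\hat x),\qquad|\hat x_1-\tau|>t.$$
All directions within angle $t$ of $x$ have the side of $\hat x$, so $z$ is not a replay of $x$. It is therefore a replay of another sample. By (3), $\langle\hat z,\hat x\rangle\le n^{-1/4}+\alpha$. Using $2|z||x|\le|z|^2+|x|^2$,
$$|z-x|^2\ge(1-n^{-1/4}-\alpha)(|z|^2+|x|^2)\ge2(1-n^{-1/4}-\alpha)(1-2\eta)^2R^2.\tag{9}$$
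Define $r_n$ as the square root of the right side, minus one. Then $r_n=(1-o(1))\sqrt{2n}$.

A success at radius $r_n$ thus requires $E_n$, or $\hat x_1>\tau$, or $|\hat x_1-\tau|\le t$. By (8), this has probability at most $\varepsilon+o(1)$. The last assertion follows by intersecting countably many events of probability one. ∎

**Proof of Proposition 1.** Let $x,y$ be independent with law $\mu$. The covariance bound gives $\mathbb E|x-y|\le\sqrt{2n}$. The function $|x-y|$ is $\sqrt2$-Lipschitz, and $\mu\otimes\mu$ is strongly log-concave. Hence $\Pr[|x-y|>\sqrt{2n}+s]\le e^{-s^2/4}$. Conditioning on $y\in B$ multiplies this bound by at most $1/\varepsilon$. The probability that none of the $k$ samples lies in $B$ is $(1-\varepsilon)^k$. ∎

**Proof of Corollary 1.** The upper bound is Talagrand's inequality, since $\mathrm{KL}(\mu|_B\|\mu)=\log(1/\mu(B))$. By Theorem 3(B), the attacker has $|z-x|>r_n$ with probability at least $1-\varepsilon-o(1)$. ∎

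**Proof of Corollary 2.** Use the instances above with $\tau=0$. Each class is a Gaussian conditioned on a convex set, and has mass $\frac12+o(1)$ by (8).

For (i), each label is output on a set of measure at least $1/5$. Apply Lemma 1 to both sets, and note that $\sqrt{2\log5}<2$.

For (ii), let $h_n=\ell$ on $A_n$ and $h_n=\perp$ elsewhere. Its accuracy is $\mu_n(A_n)\to1$, and its label oracle is simulated by the oracle for $A_n$. By (9), a successful attack requires $E_n$ or $|\hat x_1|\le t$. Both have probability $o(1)$. ∎

**Proof of Corollary 3.** Keep $B_n$, and replace $\mu_n$ by the law $\mu_n'$ of $y'=y+n^{-2}\xi$, where $y\sim\mu_n$ and $\xi\sim\gamma$ are independent. Its potential satisfies
$$\nabla^2V=n^4I-n^8\operatorname{Cov}(y\mid y').$$
The conditional law of $y$ is strongly log-concave after scaling by $\sqrt{1+n^4}$. Its covariance therefore lies between $0$ and $(1+n^4)^{-1}I$, which gives the Hessian bounds.

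Except with probability $(M+1)e^{-n/2}$, the vector $\xi$ and all constraints have norm at most $2\sqrt n$. This probability is summable in $n$, because $M=e^{O(\lambda)}$. If in addition $|y|\ge(1-\eta)R$, then
$$|y'-y|\le2n^{-3/2},\qquad|y'|\ge(1-2\eta)R,\qquad|\hat y'-\hat y|\le8n^{-2}\le t.$$
By (2), every constraint then satisfies $\langle g,\hat y'\rangle\le(1+2\eta)\theta+16n^{-3/2}\le\theta'$. The proof of Theorem 2(A) now gives $\mu_n'(A_n)\to1$ almost surely, and (8) gives $\mu_n'(B_n)\to\varepsilon$.

Finally, an attacker for $\mu_n'$ yields one for $\mu_n$, which adds the noise to its input and its samples itself. With probability $1-o(1)$ this moves the input by $o(1)$. So Theorem 3(B) holds for $\mu_n'$ with radius $r_n-1$. ∎
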